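# The worst-case local convergence factor of the adaptively scaled BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostovari and Amini multiply the last term of the BFGS update by Andrei's adaptive factor, bounded below by a constant $\tau$, and prove global convergence. We study this scaling near a minimizer at which the Hessian $G$ is positive definite and Hölder continuous. With exact line searches and no Li–Fukushima correction, the scaling has no effect on quadratics or in two variables. We show that it can nevertheless destroy Q-superlinear convergence on $C^\infty$ strongly convex functions of $n\ge3$ variables. In this setting the worst-case Q-factor, measured in the $G$-norm, equals the Kantorovich factor of $G$ after its eigenvalues have been clipped to $[1,1/\tau]$. Its maximum over all $G$ is $(1-\tau)/(1+\tau)$. The upper bound also holds with the correction. We find the exact worst case for every prescribed sequence of scaling factors bounded away from zero and infinity as well. For the original nonmonotone backtracking algorithm, in a parameter range containing the published values, nonterminating convergent runs are Q-superlinear if $G\preceq I$ and no faster than linear if $G\succ I$.

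**Keywords:** Unconstrained optimization, scaled BFGS method, exact line search, nonmonotone line search, rate of convergence.

**AMS Subject Classification 2020:** 90C53, 90C30.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is smooth. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A scaled BFGS method takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\qquad H_k=B_k^{-1},\tag{1}$$

and updates its matrix by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\gamma_k\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*}.\tag{2}$$

Here $\gamma_k>0$, and $y_k^*$ is $y_k$ or a correction of it. Factors of this kind go back to Huang [11] and Biggs [4].

Amini et al. [1] used a constant factor, and Andrei [3] chose $\gamma_k$ adaptively to restrain the large eigenvalues of $B_k$. Ostovari and Amini [15] placed a floor $\tau$ under Andrei's factor:

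$$\gamma_k=\max\left\{\tau,\ \min\left\{1,\ \frac{s_k^Ty_k}{\|y_k\|^2+|s_k^Tg_{k+1}|}\right\}\right\}.\tag{3}$$

They proved $\liminf\|g_k\|=0$ without convexity, but did not study the rate of convergence.

Earlier results suggest that an accurate line search makes scaling harmless. With exact searches, BFGS converges Q-superlinearly by the theorems of Powell [16] and Dixon [8]. Liu, Li and Wen [13], sharpening Yuan [18], recently showed that its Q-order can equal one, but their runs are still Q-superlinear. Yuan [19] and Yuan and Byrd [20] studied updates whose factors approach one near the solution, and superlinear convergence is proved in [19]. Arbitrary positive factors preserve quadratic termination, the property behind multistep estimates such as those of Stoer [17]. When the first two terms of (2) are self-scaled instead of the third, Nocedal and Yuan [14] showed that the directions approach Newton's direction, although their lengths may be wrong.

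This leads to our question. *Does the rule (3) only spoil the length of the step, or can it slow the method even when every line search is exact? If it can, by how much?*

Suppose that $x_k\to x^*$ and that $G=\nabla^2f(x^*)$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Put

$$q_k=\frac{\|x_{k+1}-x^*\|_G}{\|x_k-x^*\|_G},\qquad q=\limsup_{k\to\infty}q_k,\qquad \|x\|_G^2=x^TGx.$$

Thus $q=0$ means Q-superlinear convergence. Define

$$\mathcal K(\lambda,\lambda')=\frac{|\lambda'-\lambda|}{\lambda'+\lambda},\qquad \psi(\lambda)=\min\{1/\tau,\max\{1,\lambda\}\}.$$

Our main result concerns exact searches with $y_k^*=y_k$ and $n\ge3$. For every $G$, the least upper bound for $q$ over smooth strongly convex functions and starting points is

$$\mathcal K\big(\psi(\lambda_1),\psi(\lambda_n)\big).\tag{4}$$

So $1/\tau$ caps the condition number seen by the method. For the value $\tau=0.1$ of [15], the factor can be $9/11$. For Andrei's rule, $\tau=0$, and $G\succeq I$, it equals the worst-case Q-factor of steepest descent. We know of no earlier example in which bounded scaling of this term destroys Q-superlinear convergence under exact searches.

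Section 2 states the algorithm. Section 3 proves the upper bound and treats the backtracking search of [15]. Section 4 constructs the worst cases, and Section 5 concludes.

## 2 Motivation and algorithm

The method of [15] uses the correction of Li and Fukushima [12],

$$y_k^*=y_k+\left(\bar C\|g_k\|^\mu+\max\left\{0,-\frac{s_k^Ty_k}{\|s_k\|^2}\right\}\right)s_k,\tag{5}$$

with $\bar C,\mu>0$. We also allow $\bar C=0$. We consider two line searches.

**(E)** The steplength $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $\alpha>0$.

**(B)** Given $\rho,\sigma\in(0,1)$, the steplength is the first of $1,\rho,\rho^2,\dots$ satisfying the condition of Zhang and Hager [21],

$$f(x_k+\alpha_kd_k)\le C_k+\sigma\alpha_kg_k^Td_k.\tag{6}$$

Here $C_0=f_0$, $Q_0=1$, $Q_{k+1}=\eta_kQ_k+1$ and $C_{k+1}=(\eta_kQ_kC_k+f_{k+1})/Q_{k+1}$, with $0\le\eta_k\le\eta_{\max}<1$. These definitions give

$$f_k\le C_k,\qquad C_k-C_{k+1}\ge(1-\eta_{\max})(C_k-f_{k+1})\ge0.\tag{7}$$

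**Algorithm 1: Scaled BFGS algorithm**

- **Step 0.** Choose $x_0$, a positive definite $B_0$ and one of the two searches. Set $k=0$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Compute $x_{k+1}$ by (1).
- **Step 3.** Take $\gamma_k$ from (3), with $0\le\tau<1$, or from a prescribed positive sequence.
- **Step 4.** Compute $B_{k+1}$ by (2) and (5), increase $k$, and return to Step 1.

With (3), (B) and $\tau,\bar C>0$, this is the algorithm of [15] with zero stopping tolerance.

It is convenient to put $h_k=1/\gamma_k$. The inverse form of (2) is

$$H_{k+1}=V_k^TH_kV_k+h_k\frac{s_ks_k^T}{s_k^Ty_k^*},\qquad V_k=I-\frac{y_k^*s_k^T}{s_k^Ty_k^*}.\tag{8}$$

Under (E) we have $s_k^Tg_{k+1}=0$ and $s_k^Ty_k>0$. Hence $\bar C=0$ gives $y_k^*=y_k$, and (3) becomes

$$h_k=\psi(\ell_k),\qquad \ell_k=\frac{\|y_k\|^2}{s_k^Ty_k}.\tag{9}$$

**Remark 1.** On a quadratic, with (E) and $\bar C=0$, every gradient is orthogonal to all earlier steps, so the factors never influence the iterates. On a general function, gradients can return to directions searched earlier. They then meet curvature estimates that were recorded with different factors. Section 4 exploits this mechanism.

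## 3 Convergence analysis

We make the following assumptions in this section.

(i) The function $f$ is twice continuously differentiable near $x^*$, $\nabla f(x^*)=0$, $G\succ0$, and $\nabla^2f$ is Hölder continuous at $x^*$.

(ii) Algorithm 1 generates an infinite sequence $x_k\to x^*$ with positive definite matrices, and $0<\inf\gamma_k\le\sup\gamma_k<\infty$.

Since $y_k=Gs_k+o(\|s_k\|)$, we have

$$\lambda_1-o(1)\le\ell_k\le\lambda_n+o(1).\tag{10}$$

For the rule (3), the bounds on $\gamma_k$ in (ii) are therefore automatic if $\tau>0$ or if the search is exact.

Lemma 1 gives R-linear convergence. Lemma 2 reduces the update to a perturbed compression, and Lemma 3 deduces bounds on the directions. Underlines and overlines denote lower and upper limits of sequences. We put

$$t_k=\frac{s_k^TGs_k}{-g_k^Ts_k}=\alpha_k\frac{s_k^TGs_k}{s_k^TB_ks_k},\qquad \kappa=2\rho(1-\sigma).$$

**Lemma 1.** *Under (E), $t_k\to1$. Under (B), $t_k\ge\kappa-o(1)$ along the indices with $\alpha_k<1$. In both cases $x_k\to x^*$ R-linearly.*

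*Proof.* Under (E), $-g_k^Ts_k=y_k^Ts_k=(1+o(1))s_k^TGs_k$. Under (B), if $\alpha_k<1$, the point $x_k+s_k/\rho$ was rejected. Since $C_k\ge f_k$ and $s_k\to0$, Taylor's formula gives

$$\frac{g_k^Ts_k}{\rho}+(1+o(1))\frac{s_k^TGs_k}{2\rho^2}>\frac{\sigma g_k^Ts_k}{\rho}.$$

This proves the claims about $t_k$.

Formula (2) is the ordinary BFGS update for the pair $(s_k,\hat y_k)$ with $\hat y_k=\gamma_ky_k^*$. After finitely many indices are discarded, $s_k^T\hat y_k/\|s_k\|^2$ is bounded away from zero and $\|\hat y_k\|^2/s_k^T\hat y_k$ is bounded above. Under these two conditions, Byrd and Nocedal [5, Theorem 2.1] give constants $\beta_1,\beta_2>0$ such that

$$\|B_ks_k\|\le\beta_1\|s_k\|,\qquad s_k^TB_ks_k\ge\beta_2\|s_k\|^2$$

for at least half of the indices in every initial segment.

For large $k$ of this kind, $\beta_2\|d_k\|\le\|g_k\|\le\beta_1\|d_k\|$ and $t_k\le\alpha_k\lambda_n/\beta_2$. By the first part, $\alpha_k$ is bounded away from zero. Hence $-g_k^Ts_k\ge c_1\|g_k\|^2$, where the $c_i$ denote positive constants.

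Normalize $f(x^*)=0$. Under (E), put $C_k=f_k$. Then (7) holds, and (6) holds with $\sigma=1/4$ for large $k$.

At the indices just selected, $f_{k+1}=O(\|g_k\|^2)$. This follows from $f_{k+1}\le f_k$ under (E) and from $\|s_k\|\le\|d_k\|$ under (B). So (6) gives $C_k-f_{k+1}\ge c_2f_{k+1}$, and (7) gives $C_{k+1}\le(1-c_3)C_k$. As $C_k$ is nonincreasing, it tends to zero geometrically. So does $\|x_k-x^*\|^2=O(f_k)$. $\square$

We now pass to *normalized variables*. Replace $x$ by $G^{1/2}(x-x^*)$, multiply gradients and $y_k^*$ by $G^{-1/2}$, and replace $H_k$ by $G^{1/2}H_kG^{1/2}$. Formulas (1), (2) and (8) keep their form, and the numbers $\alpha_k,h_k,\ell_k,t_k,q_k$ keep their values. The minimizer is now $0$, and the Hessian there is $I$. The letter $G$ still denotes the original Hessian.

Let $u_k=s_k/\|s_k\|$ and $P_k=I-u_ku_k^T$, and let $\theta_k$ be the angle between $d_k$ and $-g_k$.

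**Lemma 2.** *The sequences $H_k$ and $B_k$ are bounded, and*

$$H_{k+1}=P_kH_kP_k+h_ku_ku_k^T+R_k,\qquad \sum_k\|R_k\|<\infty.$$

*Proof.* By (i), (5) and Lemma 1, the numbers $\epsilon_k=\|y_k^*-s_k\|/\|s_k\|$ are summable. We have

$$V_k=P_k+O(\epsilon_k),\qquad \frac{s_ks_k^T}{s_k^Ty_k^*}=u_ku_k^T+O(\epsilon_k).$$

Thus $W_k=V_k^TV_k+s_ks_k^T/s_k^Ty_k^*$ equals $I+O(\epsilon_k)$. If an interval $[m_1,m_2]\subset(0,\infty)$ contains $h_k$ and the spectrum of $H_k$, then (8) gives $m_1W_k\preceq H_{k+1}\preceq m_2W_k$. Products of factors $1+O(\epsilon_k)$ converge to positive limits, which proves boundedness. Now (8) gives $R_k=O(\epsilon_k)$. $\square$

We use the Kantorovich inequality in the following form. For a positive definite matrix $A$,

$$\max_{w\ne0}\sin\angle(w,Aw)=\mathcal K\big(\lambda_{\min}(A),\lambda_{\max}(A)\big).\tag{11}$$

The next proof adapts the classical Frobenius-norm argument; see [7] and [10, Lemma 4.5], and [9] for the related monotonicity of eigenvalues. We measure the distance to a set of matrices instead of the distance to $I$.

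**Lemma 3.** *We have*

$$\limsup\sin\theta_k\le\mathcal K(\underline h,\overline h),\qquad \underline h-o(1)\le\frac{t_k}{\alpha_k}\le\overline h+o(1).$$

*If $\alpha_k=1$ for all large $k$, then $q\le\max\{|\underline h-1|,|\overline h-1|\}$.*

*Proof.* Fix $0<h'<\underline h$ and $h''>\overline h$. Let $\mathcal M$ be the set of symmetric matrices with spectrum in $[h',h'']$. The member $M_k$ of $\mathcal M$ nearest to $H_k$ in the Frobenius norm is obtained by clipping the eigenvalues of $H_k$. Hence $D_k=H_k-M_k$ commutes with $H_k$.

For large $k$, the matrix $P_kM_kP_k+h_ku_ku_k^T$ belongs to $\mathcal M$. By Lemma 2,

$$\|D_{k+1}\|_F^2\le\|P_kD_kP_k+R_k\|_F^2\le\|D_k\|_F^2-\|D_ku_k\|^2+O(\|R_k\|).$$

Summation gives $D_ku_k\to0$. By commutation and boundedness, $D_kg_k=-B_kD_kd_k=o(\|g_k\|)$. Therefore

$$d_k=-M_kg_k+o(\|g_k\|).$$

Now (11) gives $\sin\theta_k\le\mathcal K(h',h'')+o(1)$. Also

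$$\frac{t_k}{\alpha_k}=\frac{\|M_kg_k\|^2}{g_k^TM_kg_k}+o(1),$$

and the quotient on the right lies in $[h',h'']$. For unit steps, $x_{k+1}=(I-M_k)x_k+o(\|x_k\|)$, since $g_k=x_k+o(\|x_k\|)$. Let $h'\uparrow\underline h$ and $h''\downarrow\overline h$. $\square$

For either search, $t_k$ is bounded and $\|s_k\|=t_k\|g_k\|\cos\theta_k$. Expanding $\|g_k+s_k\|^2$ gives

$$q_k^2=\sin^2\theta_k+(1-t_k)^2\cos^2\theta_k+o(1).\tag{12}$$

**Theorem 1.** *Assume (i) and (ii), with the search (E) and any $\bar C\ge0$. Then $q\le\mathcal K(\underline\gamma,\overline\gamma)$. For the rule (3),*

$$q\le\mathcal K\big(\psi(\lambda_1),\psi(\lambda_n)\big)\le\frac{1-\tau}{1+\tau}.$$

*If $n=2$, then $q=0$.*

*Proof.* The first bound follows from Lemmas 1 and 3 and (12), since $\mathcal K(\underline h,\overline h)=\mathcal K(\underline\gamma,\overline\gamma)$. The second follows from (9) and (10).

By (8), $(y_k^*)^Td_{k+1}=-h_ks_k^Tg_{k+1}=0$. For $n=2$, this condition and descent determine the search ray. The same iterates therefore form a run with all factors equal to one, and the first bound gives $q=0$. $\square$

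Under backtracking, the term $|s_k^Tg_{k+1}|$ in (3) feeds each overshoot into the next factor. To describe the outcome, let $\varphi(\lambda)=1$ for $\lambda\le1$, and

$$\varphi(\lambda)=\min\left\{\frac1\tau,\ \frac{\lambda+1+\sqrt{(\lambda-1)(\lambda+3)}}2\right\}\quad\text{for }\lambda>1.$$

**Theorem 2.** *Assume (i) and (ii), with the rule (3), the search (B), $\tau>0$, $\bar C\ge0$ and $\kappa>1$.*

*(a) We have $\liminf q_k\ge\min\{\varphi(\lambda_1),\kappa\}-1$. In particular, if $G\succ I$, the run is not even R-superlinear.*

*(b) If $\varphi(\lambda_n)<2(1-\sigma)$, then $\alpha_k=1$ eventually and $q\le\varphi(\lambda_n)-1$. In particular, if $G\preceq I$, the run is Q-superlinear.*

*(c) If $\lambda_n>1$, the quadratic with Hessian $G$ has a convergent run from $B_0=I$ with $\liminf q_k>0$. This run attains the bound in (b) whenever (b) applies.*

*Proof.* Since $1\le h_k\le1/\tau$, Lemmas 1 and 3 give

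$$1\le\min\{\underline h,\kappa\}\le\underline t\le\overline t\le\overline h.$$

Hence $|s_k^Tg_{k+1}|/s_k^Ty_k=1-1/t_k+o(1)$, and (3) reads $h_k=\psi(\ell_k+1-1/t_k+o(1))$. By (10),

$$\psi(\lambda_1+1-1/\underline t)\le\underline h\le\overline h\le\psi(\lambda_n+1-1/\overline h).$$

The function $h+1/h$ increases on $[1,\infty)$, and the second expression in $\varphi$ solves $h+1/h=\lambda+1$. It follows that

$$\overline h\le\varphi(\lambda_n),\qquad\text{and}\qquad \underline t\ge\underline h\ \Longrightarrow\ \underline h\ge\varphi(\lambda_1).\tag{13}$$

(a) Either $\underline t\ge\kappa$, or $\underline t\ge\underline h\ge\varphi(\lambda_1)$. By (12), $q_k\ge\min\{1,|t_k-1|\}-o(1)$. The claim follows because $\kappa<2$.

(b) At indices with $\alpha_k<1$, Lemma 1 gives $t_k/\alpha_k\ge2(1-\sigma)-o(1)$. By Lemma 3 and (13), there are finitely many such indices. The last claim of Lemma 3 then bounds $q$. The case $G\preceq I$ is covered because $2(1-\sigma)>\kappa>1$.

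(c) In the original variables, start near $x^*$ on an eigenline for $\lambda_n$. The run stays on this line, and $\|g_k\|\le\|g_0\|$ by (7). We have $t_0/\alpha_0=\lambda_n>1$ and

$$\frac{t_{k+1}}{\alpha_{k+1}}=\frac{h_k\lambda_n}{\lambda_n+\bar C\|g_k\|^\mu},\qquad h_k\ge\psi(\lambda_n)>1.$$

For small $g_0$, every unit step therefore has $t_k>1$. Every shortened step has $t_k>\kappa>1$, since Taylor's formula is exact. So the run does not terminate.

By (6) and (7), the numbers $-g_k^Ts_k=t_k\|g_k\|^2/\lambda_n$ are summable, so $x_k\to x^*$. Now apply (a) to this one-dimensional problem. If (b) applies, the steps are eventually unit steps, so $\underline t\ge\underline h$. Then (13) for the one-dimensional problem gives $t_k\to\varphi(\lambda_n)$. $\square$

**Remark 2.** The parameters of [15] give $\kappa=1.59984$, and its tables agree with Theorem 2. The Raydan 2 function $\sum(e^{x_i}-x_i)$ of [2] has $G=I$ and takes 10 iterations. The Diagonal 8 function $\sum(x_ie^{x_i}-2x_i-x_i^2)$ has $G=(2+2\ln2)I$ and takes 837 iterations, against 7 for standard BFGS.

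## 4 Worst-case examples

We now prove that Theorem 1 is sharp. Throughout this section $n\ge3$, $\bar C=0$, the search is (E), and $B_0=I$ in the original variables. The matrix $G\succ0$ is arbitrary.

In normalized variables $H_0=G$. The numbers $h_k$ are either prescribed, and bounded away from zero and infinity, or given by

$$h_k=\psi\big(y_k^TGy_k/s_k^Ty_k\big).\tag{14}$$

We first construct iterates and gradients, and then fit a function to them. This general approach is familiar from BFGS counterexamples such as [6, 13]. All vectors will lie in the span of orthonormal eigenvectors $e_1,e_2,e_n$ of $G$, belonging to $\lambda_1,\lambda_2,\lambda_n$. Every $H_k$ preserves this span, and we identify it with $\mathbb R^3$.

A *record* of length $m$ is a list $(x_k,g_k)$, $0\le k\le m$, with $g_k\ne0$, such that for $k<m$

$$s_k\text{ is a positive multiple of }-H_kg_k,\qquad g_{k+1}^Ts_k=0.\tag{15}$$

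The matrices are computed from (8) with $y_k^*=y_k$. They are positive definite because (15) implies $s_k^Ty_k>0$.

Fix an interval $[h',h'']\subset(0,\infty)$ containing the spectrum of $G$. Choose it also to contain every value of $h_k\|s_k\|/\|y_k\|$ that can arise when $s_k=\omega y_k$ with $1/2\le\omega\le2$. Fix $r$ and $\delta$ with

$$\mathcal K(h',h'')<r<1,\qquad 0<\delta\le(1-r)/8.$$

A record is *admissible* if, for all relevant $k$,

$$\|g_0\|=1,\qquad\|g_{k+1}\|<r\|g_k\|,\qquad\|x_k-g_k\|<\delta\|g_k\|^{k+1}.\tag{16}$$

In that case $\|s_k-y_k\|\le2\delta\|g_k\|\le\|y_k\|/4$.

**Lemma 4.** *If $\delta$ is small enough in terms of $r$, every infinite admissible record is a run of Algorithm 1 on a $C^\infty$ strongly convex function with minimizer $0$ and Hessian $I$ there. Moreover, $q=\limsup\|g_{k+1}\|/\|g_k\|$.*

*Proof.* Let $\chi$ be smooth, supported in the unit ball of $\mathbb R^n$, and equal to one near zero. Put $r_k=(1-r)\|g_k\|/8$ and

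$$f(x)=\frac12\|x\|^2+\sum_{k\ge0}\chi\left(\frac{x-x_k}{r_k}\right)(g_k-x_k)^T(x-x_k).$$

The $k$th term is supported where $\big|\|x\|-\|g_k\|\big|\le(1-r)\|g_k\|/4$. By (16), these shells are disjoint and avoid zero.

The derivatives of order $j$ of that term are $O(\delta\|g_k\|^{k+2-j})$, with a constant independent of $k$ and $\delta$. Since $\|g_k\|\le r^k$, every differentiated series converges uniformly. So $f$ is smooth, and all derivatives of the sum vanish at zero. Also $\nabla^2f=I+O(\delta)$ uniformly, which gives strong convexity.

We have $\nabla f(x_k)=g_k$. By (15) and convexity, each step is an exact line search. The last claim follows from $\|x_k-g_k\|=o(\|g_k\|)$. $\square$

Fix such a $\delta$. Call a unit vector $a$ *free* for a record of length $m$ if, for some $i\le m$, it is orthogonal to $g_i,\dots,g_m$ and one of the following holds:

- $i=0$ and $a$ is an eigenvector of $H_0$;
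- $i\ge1$ and both $s_{i-1}$ and $y_{i-1}$ are parallel to $a$.

The next lemma lets us move iterates along a free vector without changing any search direction.

**Lemma 5.** *A free vector $a$ is an eigenvector of $H_i,\dots,H_m$ with a common eigenvalue. For an admissible record, this eigenvalue lies in $[h',h'']$.*

*For small $|t|$, adding $ta$ to $x_i,\dots,x_m$ and keeping all gradients gives another record. This shift preserves admissibility and all free vectors. It changes $H_i,\dots,H_m$ only through their eigenvalue on $a$, which is continuous in $t$.*

*Proof.* If $i\ge1$, then (8) gives

$$H_i=(I-aa^T)H_{i-1}(I-aa^T)+h_{i-1}\frac{\|s_{i-1}\|}{\|y_{i-1}\|}aa^T.\tag{17}$$

So $a$ is an eigenvector of $H_i$ in both cases, and the stated range follows from the choice of $[h',h'']$.

Suppose that $i\le k<m$ and that $a$ is an eigenvector of $H_k$. Then $s_k$ and $y_k$ are orthogonal to $a$. The update keeps the eigenpair of $a$, and its action on $a^\perp$ does not involve that eigenvalue. Neither does the direction $-H_kg_k$.

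The shift changes no pair $(s_k,y_k)$, except for the length of $s_{i-1}$ when $i\ge1$. The claims follow from (17) and the strict inequalities in (16). $\square$

Call a record of length $m$ *ready* if $x_m=g_m$ and it has two orthonormal free vectors $a,b$. Write $g_m=-\nu c$, with $\nu>0$ and $\|c\|=1$. Then $a,b,c$ is an orthonormal eigenbasis of $H_m$.

Let $A$ be the restriction of $H_m$ to the plane $c^\perp$. For a unit vector $w$ in this plane, $w_\perp$ denotes a unit vector of the plane orthogonal to $w$. Let $\gamma^0$ be the value that $\gamma_m$ takes when $s_m=y_m=c$.

On the quadratic, a ready record would reach the minimizer at the next step. We make it miss the minimizer in a direction of our choice.

**Lemma 6.** *Consider an admissible ready record of length $m$. Let $w\in c^\perp$ be a unit vector and put $v=Aw/\|Aw\|$. Suppose that one of the following holds:*

*(S) $w=a$;*

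*(L) $w$ is not an eigenvector of $A$, and $w_\perp^TA^{-1}w_\perp\ne\gamma^0$.*

*After small shifts along $a$ and $b$, the record extends to an admissible ready record of length $m+2$ in case (S) and $m+3$ in case (L). Its free vectors $a',b'$ have the following properties.*

1. *The vector $s_{m+1}=(1+\zeta)y_{m+1}$ is parallel to $a'$, with $\zeta>0$. The eigenvalue on $a'$ is $(1+\zeta)h_{m+1}$.*
2. *In case (S), $b'=b$ and its eigenvalue is unchanged. In case (L), $s_{m+2}=y_{m+2}$ is parallel to $b'$, and the eigenvalue on $b'$ is $h_{m+2}$.*
3. *We can simultaneously make $\zeta$ arbitrarily small, $(a',b')$ arbitrarily close to $(v,\pm v_\perp)$, and $\|g_{m+2}\|/\|g_{m+1}\|$ arbitrarily close to $\sin\angle(w,Aw)$.*

*Proof.* We use two small parameters $\varepsilon,\xi>0$. All limits refer to $(\varepsilon,\xi)\to0$.

By Lemma 5, shift along $a$ and $b$ so that $x_m=g_m+\varepsilon w$. This changes $A$ into a matrix $\tilde A\to A$, still diagonal in the basis $a,b$. Define

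$$g_{m+1}=\varepsilon(I+\xi\tilde A)^{-1}w,\qquad p=\tilde Ag_{m+1}-\frac{g_{m+1}^T\tilde Ag_{m+1}}{\nu}\,c,\qquad x_{m+1}=g_{m+1}+\xi p.$$

Then

$$s_m=\left(\nu-\frac\xi\nu\,g_{m+1}^T\tilde Ag_{m+1}\right)c,\qquad y_m=g_{m+1}+\nu c,$$

so (15) holds at $k=m$. Relative to $c^\perp\oplus\mathbb Rc$, formula (2) gives

$$B_{m+1}=(\tilde A^{-1}\oplus0)+\beta y_my_m^T,\qquad \beta=\frac{\gamma_m}{s_m^Ty_m}.\tag{18}$$

Here $\beta\nu^2\to\gamma^0$, so $B_{m+1}\to A^{-1}\oplus\gamma^0$. Since $y_m^Tp=0$, we have $B_{m+1}p=g_{m+1}$, that is, $H_{m+1}g_{m+1}=p$.

Next put

$$\hat\alpha=\frac{g_{m+1}^Tp}{\|p\|^2},\qquad x_{m+2}=g_{m+2}=g_{m+1}-\hat\alpha p,\qquad a'=\frac p{\|p\|}.$$

We have $\hat\alpha>0$, and $g_{m+2}\ne0$ because $c^Tp\ne0$. Moreover, $s_{m+1}=-(\hat\alpha+\xi)p$, $y_{m+1}=-\hat\alpha p$ and $g_{m+2}^Tp=0$. Thus (15) holds at $k=m+1$, and $a'$ is free. Property 1 follows from (17) with $\zeta=\xi/\hat\alpha$.

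Since $g_{m+1}/\varepsilon\to w$ and $p/\varepsilon\to Aw$, the number $\hat\alpha$ has a positive limit. Therefore

$$\zeta\to0,\qquad a'\to v,\qquad \frac{\|g_{m+2}\|}{\|g_{m+1}\|}\to\sin\angle(w,Aw)<r.$$

The last inequality uses (11) and Lemma 5.

*Case (S).* There was no shift along $b$, and all new gradients lie in the span of $a$ and $c$. So $b$ remains free with the same eigenvalue, and it is orthogonal to $a'$. The record is ready.

*Case (L).* Let $b'$ be the unit vector along

$$H_{m+2}g_{m+2}=(I-a'a'^T)H_{m+1}g_{m+2},\tag{19}$$

and put $x_{m+3}=g_{m+3}=(I-b'b'^T)g_{m+2}$. Then (15) holds at $k=m+2$, and $a',b',g_{m+3}$ are mutually orthogonal.

As $w\ne v$, the direction of $g_{m+2}$ tends to $\pm v_\perp$. By (18) and (19), so does $b'$. Hence $\|g_{m+3}\|/\|g_{m+2}\|\to0$.

We must show that $g_{m+3}\ne0$. Suppose otherwise. Then (19) shows that $H_{m+1}g_{m+2}$ lies in the plane spanned by $g_{m+1}$ and $g_{m+2}$. So does $H_{m+1}g_{m+1}=p$. This plane is therefore invariant, and its normal is an eigenvector of $B_{m+1}$.

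Write the normal as $z+tc$, where $z$ is orthogonal to $c$ and $g_{m+1}$. By (18), for some $\lambda$,

$$\tilde A^{-1}z+\beta\nu t\,(g_{m+1}+\nu c)=\lambda(z+tc).$$

If $t=0$, then $z$ is an eigenvector of $\tilde A$, and hence so is $g_{m+1}$. If $t\ne0$, then $\lambda=\beta\nu^2$ and $z\ne0$, and taking the inner product with $z$ gives $z^T\tilde A^{-1}z=\beta\nu^2\|z\|^2$. For small parameters, both alternatives contradict (L). So the record is ready, and property 2 follows from (17).

In both cases, the new gradient ratios satisfy (16) for small parameters. The only new point that differs from its gradient is $x_{m+1}=g_{m+1}+\xi p$. Choose $\varepsilon$ first, and then choose $\xi$ small enough that (16) also holds at this point. $\square$

If $A$ is not a multiple of the identity, (L) excludes only finitely many unit vectors $w$. After an extension of type (L) from length $m$, later extensions never move $x_0,\dots,x_{m+1}$. Any sequence of extensions with infinitely many of type (L) therefore defines an infinite admissible record.

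We always start from the ready record of length zero given by

$$x_0=g_0=-e_2,\qquad a=e_1,\qquad b=e_n.\tag{20}$$

**Theorem 3.** *Let $n\ge3$, $G\succ0$ and $0\le\tau<1$, and suppose that the number $K$ in (4) is positive. Consider Algorithm 1 with the rule (3), the search (E), $\bar C=0$ and $B_0=I$.*

*For every $K'<K$, there are a $C^\infty$ strongly convex function with Hessian $G$ at its minimizer and a starting point such that $K'\le q\le K$. If $\lambda_1<1$ and $\tau\lambda_n>1$, one can have $q=K=(1-\tau)/(1+\tau)$.*

*Proof.* For a unit vector $c$, let $\lambda_-(c)$ and $\lambda_+(c)$ be the extreme values of $v^TGv$ over unit vectors $v\in c^\perp$. Put

$$K(c)=\mathcal K\big(\psi(\lambda_-(c)),\psi(\lambda_+(c))\big).$$

This function is continuous, and $K(\pm e_2)=K$. Choose an open neighborhood $U=-U$ of $\pm e_2$ on which $K(c)>\max\{K',0\}$.

We use only extensions of type (L), and maintain two conditions: $c\in U$, and $A$ has distinct eigenvalues. Both hold for (20).

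On $U$ we have $\lambda_-(c)<\lambda_+(c)$. So, for all but finitely many $w$, condition (L) holds and the numbers $v^TGv$ and $v_\perp^TGv_\perp$ differ from each other, from $1$ and from $1/\tau$. Use only such $w$. By (14) and Lemma 6, the new eigenvalues $(1+\zeta)h_{m+1}$ and $h_{m+2}$ can be made arbitrarily close to

$$\psi(v^TGv)\quad\text{and}\quad\psi(v_\perp^TGv_\perp).$$

If these limits differ, the new eigenvalues are distinct. If they agree, both arguments lie in an open interval on which $\psi$ is constant. Then $h_{m+1}=h_{m+2}$, and the factor $1+\zeta$ makes the eigenvalues distinct. The new vector $c$ is orthogonal to $a'$ and $b'$, so it can be kept in $U$.

Now perform infinitely many rounds of two extensions.

In the first extension, choose $w$ so that $v$ nearly minimizes $v^TGv$ on $c^\perp$. This is possible because $w\mapsto v$ is a homeomorphism of the unit circle. The new matrix $A$ has eigenvalues as close as we wish to $\psi(\lambda_-(c))$ and $\psi(\lambda_+(c))$.

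In the second extension, choose $w$ near a maximizer in (11) for this new $A$. By Lemma 6, in round $j$ we can obtain a gradient ratio of at least $\inf_UK(c)-1/j$.

Lemma 4 turns the resulting record into a run with $q\ge\inf_UK(c)\ge K'$. Returning to the original variables gives the Hessian $G$, and Theorem 1 gives $q\le K$. If $\lambda_1<1$ and $\tau\lambda_n>1$, we can choose $U$ so that $K(c)=K$ throughout $U$. $\square$

Extensions of type (S) keep one old factor in the matrix for as long as we please. This settles the case of prescribed factors.

**Theorem 4.** *Let $n\ge3$ and $G\succ0$, and let $\gamma_k$ be any prescribed sequence bounded away from zero and infinity. Consider Algorithm 1 with (E), $\bar C=0$ and $B_0=I$. There are a $C^\infty$ strongly convex function with Hessian $G$ at its minimizer and a starting point such that*

$$q=\frac{\overline\gamma-\underline\gamma}{\overline\gamma+\underline\gamma}.$$

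*Proof.* After either type of extension, the two eigenvalues of $A$ are $(1+\zeta)h_{m+1}$ and a number independent of $\zeta$. They differ for all small $\zeta>0$. So, after one extension of type (S) from (20), both types are always available.

Suppose the current length is $m_0$. Choose $i\ge m_0+4$ and $j\ge i+2$ with $h_i$ close to $\underline h$ and $h_j$ close to $\overline h$. Choose $m\in\{i-1,i-2\}$ with $j-m$ even. Then $j\ge m+4$.

Since $m-m_0\ge2$ is a sum of twos and threes, we can extend the record to length $m$. Make one extension of type (L). One of the new free vectors has eigenvalue close to $h_i$; call it $b$.

Now apply extensions of type (S), always keeping $b$, until the length is $j+1$. The eigenvalues of $A$ are then close to $h_i$ and $h_j$. One more extension of type (L), with $w$ near a maximizer in (11), gives a gradient ratio close to $\mathcal K(\underline h,\overline h)$.

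Repeat this procedure with errors tending to zero. Lemma 4 gives $q\ge\mathcal K(\underline h,\overline h)=\mathcal K(\underline\gamma,\overline\gamma)$, and Theorem 1 gives equality. $\square$

**Corollary 1.** *Let $n\ge3$, with exact searches, $\bar C=0$ and $B_0=I$. Consider all $C^\infty$ strongly convex functions with Hessian $G$ at the minimizer.*

*(a) The rule (3) makes every nonterminating convergent run Q-superlinear if and only if $G\preceq I$, or $\tau G\succeq I$, or $G$ is a multiple of $I$.*

*(b) A prescribed sequence of factors, bounded away from zero and infinity, does so if and only if it converges.*

*Proof.* The three cases in (a) are exactly those in which $\psi(\lambda_1)=\psi(\lambda_n)$. Apply Theorems 1, 3 and 4. $\square$

**Remark 3.** Slow variation of the factors does not help. The sequence $\gamma_k=2+\sin\ln(k+1)$ satisfies $\gamma_{k+1}/\gamma_k\to1$, yet it admits a run with $q=1/2$.

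**Remark 4.** The functions in Lemma 4 have Hessian $I+O(\delta)$. Given Wolfe constants with sufficient-decrease parameter below $1/2$, the exact steps satisfy the strong Wolfe conditions when $\delta$ is small. The examples are therefore also valid Wolfe runs.

**Remark 5.** The slow steps recur infinitely often, but they are interspersed with fast ones. Each extension has $\|g_{m+1}\|\le\varepsilon<\delta\|g_m\|^{m+1}$, so the examples of Theorems 3 and 4 converge R-superlinearly. In contrast, when $G\succ I$, Theorem 2(a) bounds the progress of every late step.

## 5 Conclusions

Adaptive scaling of the last BFGS term can distort the search directions arbitrarily close to the solution, and exact line searches do not remove the distortion. For the uncorrected update in three or more variables, the worst-case Q-factor under exact searches is the Kantorovich factor of the Hessian with its spectrum clipped to $[1,1/\tau]$. The floor of Ostovari and Amini thus provides the sharp guarantee $(1-\tau)/(1+\tau)$, whatever the conditioning of the problem. With their backtracking parameters, superlinear convergence is guaranteed exactly when $G\preceq I$.

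Theorems 1 and 2 allow the Li–Fukushima correction, whereas the examples of Section 4 use $\bar C=0$. We have not proved that the exact-search bound remains sharp for $\bar C>0$.
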